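# A Sharp Limit on the Acceleration of Transitions in the Self-Excited Ising Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transitions between the two low-temperature equilibria of the self-excited Ising game on a complete graph of $N$ agents are studied for all nonnegative memory kernels that keep the equilibrium activity finite. We start the game in equilibrium, fix its equilibrium activity and bound the total mass of the kernel below the instability threshold. We show that the largest possible probability of a transition within a fixed time $T$ is $e^{-NW(T)+o(N)}$, and we compute $W$. Exponential kernels approach this exponent as their memory shrinks. The exponent always exceeds the static barrier but, unlike its Poisson counterpart, stays finite as $T\to0$. For the same kernels we prove, as $N\to\infty$, the formula for the mean transition time proposed by Antonov, Leonidov and Semenov.

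## 1 Introduction

Noisy binary choice games link the theory of social interactions to the physics of magnets [1, 2]. On a complete graph with weak noise such a game has two stable equilibria, and only a rare collective fluctuation takes the population from one to the other. The probability of this fluctuation within a given time depends on when agents reconsider their choices.

Antonov, Leonidov and Semenov [3] introduced a game in which every change of strategy temporarily raises the revision rate of the population, in the manner of a Hawkes process [4]. For an exponential memory kernel they found that this activity spillover amplifies finite-time transitions exponentially in the number of agents. Their evidence was a WKB calculation for a Fokker–Planck approximation, evaluated at particular parameter values. In the sequel [5] they argued that only a constant factor survives at long times. They proposed a value for that factor, tested it numerically, and named non-exponential kernels as a direction for further work.

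The present paper determines how large the amplification can be over all kernels of a given total mass. We prove a lower bound on the transition exponent that holds for all these kernels, even when they depend on $N$, and we construct trajectories showing that it is sharp. We work with the jump process itself and make no diffusion approximation.

The closest earlier works are [3, 5]. Finite-time large deviations have been studied for Curie–Weiss dynamics without spillover [6] and for Hawkes processes with a given kernel [7, 8]. A bound of a different kind on rate amplification, in terms of dissipated heat, was obtained in [9]. We know of no earlier optimisation over kernels in this game. Our proof borrows three ideas: the encoding of a cascade by a random walk that must stay positive [10], the use of monotone Lagrange multipliers for such constraints, as in time-inhomogeneous branching random walks [11], and the usual change of measure for jump processes [12].

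Section 2 defines the game and represents it as a time change of the Poisson game. Section 3 derives the optimal exponent, describes the optimal trajectories and compares the result with the Poisson case. Section 4 treats long times, and Section 5 concludes.

## 2 Self-excited Ising game with arbitrary memory

### 2.1 Game description

Each of $N$ agents holds a strategy $\pm1$, and $m$ is the average strategy. Put $L=N/2$. As in [3], agents reconsider with a common intensity $\lambda(t)$, and $m$ jumps by $\pm1/L$ at rate $L\lambda(t)r_\pm(m)$, where

$$r_\pm(m)=\tfrac12(1\mp m)(1\pm\tanh\beta Jm).$$

Throughout, $\beta J>1$ and $m_0$ is the positive root of $m=\tanh\beta Jm$. Define

$$a(m)=r_++r_-=1-m\tanh\beta Jm,\qquad c(m)=2\sqrt{r_+r_-},\qquad a_0=a(m_0)=1-m_0^2 .$$

The function $a$ is even and decreases in $|m|$. We have $c\le a\le1$, and $c=a$ only at $m=0,\pm m_0$. Since $\frac12\ln(r_+/r_-)=\beta Jm-\operatorname{artanh}m$, the static barrier can be written as

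$$\Delta=\int_0^{m_0}(\beta Jm-\operatorname{artanh}m)\,dm=\frac12\int_{-m_0}^{m_0}\operatorname{arcosh}\frac{a}{c}\,dm .$$

A memory kernel is a measurable function $h\ge0$ with finite mass $\|h\|=\int_0^\infty h$. A flip at time $t_j$ adds $h(t-t_j)/L$ to a base intensity $\lambda_0>0$. The equilibrium intensity $\lambda_*$ therefore solves $\lambda_*=\lambda_0+a_0\|h\|\lambda_*$, which has a positive solution exactly when $a_0\|h\|<1$. Except in Proposition 2 we assume

$$\|h\|\le 1/b,\qquad b>a_0, \tag{1}$$

and we choose the unit of time so that $\lambda_*=1$. This choice leaves $\|h\|$ unchanged and gives $\lambda_0=1-a_0\|h\|$.

The game starts in equilibrium. This means that $m(0)=\lceil m_0\rceil$, where $\lceil\cdot\rceil$ rounds up to a possible value of $m$, and that the flips before time $0$ are replaced by their mean flow:

$$\lambda(t)=1-a_0\int_0^th(v)\,dv+\frac1L\sum_{0<t_j<t}h(t-t_j). \tag{2}$$

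The game of [3], started at its attractor, has $h(t)=\kappa e^{-b\kappa t}$. Here $b$ is the rescaled decay parameter of that paper and $1/\kappa$ is its rescaled equilibrium intensity. The ranges $b>1$ and $a_0<b<1$ are the "calm" and "excited" modes of [5].

Let $\tau$ be the first time at which $m(t)\le-m_0$.

### 2.2 Dynamical evolution

Let $\xi(s)$ be the Poisson game, that is, the chain with rates $Lr_\pm$ started at $\lceil m_0\rceil$. Let $Lk(s)$ be its number of jumps up to time $s$, and let $\sigma$ be its transition time. By random time change, the self-excited game can be constructed flip by flip as

$$m(t)=\xi(s(t)),\qquad s(t)=\int_0^t\lambda(t')\,dt'\ge\lambda_0t .$$

In particular $s(\tau)=\sigma$. Integrating (2) gives

$$s(t)=t+\int_0^th(v)\,\big[k(s(t-v))-a_0(t-v)\big]\,dv. \tag{3}$$

There is no explosion. Indeed, $k(s)\le C(1+s)$ with a random finite $C$. If $\gamma>0$ satisfies $C\int h(v)e^{-\gamma v}dv\le\frac12$, then (3) gives $e^{-\gamma t}s(t)\le2(t+C\|h\|)$.

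Put $X(s)=k(s)-a_0s$, and write $f^*(s)=\sup_{s'\le s}f(s')$ for any function $f$.

**Lemma 1.** *Under (1), for all $t\ge0$,*

$$-(-X)^*(s(t))\le(b-a_0)\,(s(t)-t)\le X^*(s(t)).$$

*Proof.* For $y(t)=s(t)-t$, equation (3) reads

$$y(t)=\int_0^th(v)\,\big[X(s(t-v))+a_0y(t-v)\big]\,dv. \tag{4}$$

Since $X^*$ and $y^*$ are nonnegative and nondecreasing, $b\,y^*(t)\le X^*(s(t))+a_0y^*(t)$. The same argument applies to $-y$ and $-X$. ∎

## 3 Transition between metastable equilibria in finite time

### 3.1 The optimal exponent

Define

$$G(m,u)=e^{-u}\big(a(m)+bu\big),\qquad d(m)=1-\frac{a(m)}b,\qquad d_0=d(m_0)\in(0,1).$$

From $\partial_uG=be^{-u}(d-u)$ and $a\le1$ we obtain

$$G(m,u)>a(m)\ \text{ if } 0<u\le d(m),\qquad G(m,u)\ge a(m)\,e^{-u}(1+bu)\ \text{ if }u\ge0. \tag{5}$$

Let $\bar u$ be the largest root of $e^u=1+bu$. It equals $0$ for $b\le1$. For $b>1$ it exceeds $d(0)>0$, by the first inequality in (5).

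Call a pair $(u_1,u_2)$ *admissible* if $0\le u_1\le u_2\le d_0$ and $u_1\le\bar u$. Its *profile* is the nondecreasing function

$$u(m)=\begin{cases}u_1,&m\le0,\\ \min\{u_2,\max\{u_1,d(m)\}\},&m>0.\end{cases} \tag{6}$$

At each $m$, either $u(m)=u_1$ or $0<u(m)\le d(m)$. Hence $G(m,u(m))\ge c(m)$ by (5), and for $T\ge0$ we may set

$$\Psi_T(u_1,u_2)=\int_{-m_0}^{m_0}\operatorname{arcosh}\frac{G(m,u(m))}{c(m)}\,dm-(b-a_0)\,T\,u_2,\qquad W_b(T)=\frac12\max\Psi_T . \tag{7}$$

The maximum is over the compact set of admissible pairs, on which $\Psi_T$ is continuous. The function $W_b$ is convex and Lipschitz. A maximising pair is identified in Section 3.3.

**Theorem 1.** *Let $\beta J>1$, $b>1-m_0^2$ and $T>0$. For the game started in equilibrium with $\lambda_*=1$,*

$$\lim_{N\to\infty}\frac1N\ln\sup_{\|h\|\le1/b}\mathbb P_h(\tau\le T)=-W_b(T).$$

*Moreover, if $\|h\|=1/b$ and $h_\kappa(t)=\kappa h(\kappa t)$, then*

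$$\lim_{\kappa\to\infty}\liminf_{N\to\infty}\frac1N\ln\mathbb P_{h_\kappa}(\tau\le T)=-W_b(T).$$

In the proof we write $B=(b-a_0)T$. Let $p(m,u)$ be the larger root of $r_-e^p+r_+e^{-p}=G(m,u)$, so that

$$p=\tfrac12\ln(r_+/r_-)+\operatorname{arcosh}(G/c).$$

The first term is odd in $m$. Therefore

$$\Psi_T=\int_{-m_0}^{m_0}p(m,u(m))\,dm-Bu_2 .$$

Note also that $p(m,0)=0$ on $[-m_0,0]$.

### 3.2 A bound for all kernels

By Lemma 1, on the event $\{\tau\le T\}$ we have

$$X^*(s)-(b-a_0)s\ge-B\qquad\text{for all }s\le\sigma. \tag{8}$$

This event involves only the Poisson game. We estimate its probability by cutting the passage into stages.

**Lemma 2.** *Let $-m_0\le x<x'\le m_0$ and $v>0$, and suppose that $G(m,v)>c(m)$ on $[x,1]$. Start $\xi$ at $\lceil x'\rceil$, let $\zeta$ be its hitting time of $\lceil x\rceil$, and put $Y=X^*(\zeta)-(b-a_0)\zeta$. Then*

$$\limsup_{N\to\infty}\frac1L\ln\mathbb E\,e^{LvY}\le-\int_x^{x'}p(m,v)\,dm .$$

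*Proof.* Write $G=G(m,v)$, $E=v(b-a_0)>0$ and $\tilde G=\min\{G,a+E\}$. Then $\tilde G>c$ on $[x,1]$. On $[x,m_0]$ we have $\tilde G=G$, because there $a\ge a_0$ and so

$$a+E-G=(a+bv)(1-e^{-v})-a_0v\ge a_0\big[1-(1+v)e^{-v}\big]\ge0 .$$

Choose $\eta>0$ with $\tilde G-2\eta>c$ on $[x,1]$. Let $q(m)$ be the larger root of $r_-e^q+r_+e^{-q}=\tilde G-2\eta$ (the only root at $m=1$). It is continuous on $[x,1]$ because $r_->0$ there. Put $\varphi(m)=\exp\big(L\int_m^1q\big)$. By uniform continuity, for large $N$ and all states $m>\lceil x\rceil$,

$$Q(m):=\frac{r_-\varphi(m-1/L)+r_+\varphi(m+1/L)}{\varphi(m)}\le\tilde G-\eta .$$

The second term of the numerator is absent at $m=1$.

With $A=(1+E)/\eta$, consider

$$M_s=\varphi(\xi(s))\,e^{-LEs}\big(e^{LvX^*(s)}+Ae^{LvX(s)}\big).$$

Between jumps $X^*$ is constant and $X$ decreases at rate $a_0$. A jump multiplies $e^{LvX}$ by $e^v$ and raises $e^{LvX^*}$ by at most $e^ve^{LvX}$. Since $a+va_0+E=e^vG$, the drift of $M$ before $\zeta$, divided by $L\varphi e^{-LEs}$, is at most

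$$e^{LvX^*}(Q-a-E)+e^ve^{LvX}\big[Q+A(Q-G)\big].$$

Both terms are nonpositive, because $Q\le a+E\le1+E$ and $Q-G\le-\eta$. Thus $M$ stopped at $\zeta$ is a nonnegative supermartingale, and

$$\varphi(\lceil x\rceil)\,\mathbb E\,e^{LvY}\le(1+A)\,\varphi(\lceil x'\rceil).$$

Let $N\to\infty$ and then $\eta\to0$. ∎

*Proof of the upper bound in Theorem 1.* First let $b>1$, and put $x=-m_0$. Take an admissible pair with $0<u_1<\bar u$. Such pairs are dense among the admissible ones.

Choose a partition $m_0=x_0>x_1>\dots>x_n=x$ and put $v_i=u(x_i)$, so that $u_2\ge v_1\ge\dots\ge v_n>0$. Either $v_i=u_1$, or $x_i>0$ and $v_i\le d(m)$ for all $m\ge x_i$. In both cases (5) gives $G(m,v_i)>c(m)$ on $[x_i,1]$.

Let $Y_i$ be the variable of Lemma 2 for the stage between the first visits to $\lceil x_{i-1}\rceil$ and $\lceil x_i\rceil$, with $X$ and the time reset to zero at the start of the stage. The $Y_i$ are independent by the strong Markov property.

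The maximum of $X$ over the first $j$ stages is at most the sum of the stage maxima. Hence (8) implies $Y_1+\dots+Y_j\ge-B$ for every $j$. With $v_{n+1}=0$, summation by parts gives

$$\sum_iv_iY_i=\sum_j(v_j-v_{j+1})(Y_1+\dots+Y_j)\ge-u_2B .$$

Therefore $\sup_h\mathbb P_h(\tau\le T)\le e^{Lu_2B}\prod_i\mathbb E\,e^{Lv_iY_i}$. Applying Lemma 2 and then refining the partition, we obtain

$$\limsup_{N\to\infty}\frac1L\ln\sup_h\mathbb P_h(\tau\le T)\le Bu_2-\int_x^{m_0}p(m,u(m))\,dm. \tag{9}$$

The right side is $-\Psi_T(u_1,u_2)$.

Now let $b\le1$, so that admissible pairs have $u_1=0$. By continuity we may assume $u_2>0$. Take $x\in(0,m_0)$ and use the profile (6) with a small $\eta>0$ in place of $u_1$. For small $\eta$ we have $G(m,\eta)>c(m)$ on $[x,1]$. To see this, fix $m'\in(x,m_0)$ with $d(m')>0$, and use (5) on $[m',1]$ and $a>c$ on $[x,m']$. The argument above then gives (9).

Let $\eta\to0$ and then $x\to0$. Since $p(m,0)=0$ on $[-m_0,0]$, the right side of (9) tends to $-\Psi_T(0,u_2)$. In both cases it remains to optimise over the pair and recall that $L=N/2$. ∎

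### 3.3 Optimal trajectories

A *trajectory* of duration $D$ is given by piecewise continuous flows $\nu_\pm(s)$ on $[0,D]$, bounded above and bounded away from zero. Put

$$\bar m(s)=m_0+\int_0^s(\nu_+-\nu_-),\qquad\bar k(s)=\int_0^s(\nu_++\nu_-),$$

and require $|\bar m|<1$. The action of the trajectory is

$$\mathcal A=\int_0^D\sum_\pm\Big[\nu_\pm\ln\frac{\nu_\pm}{r_\pm(\bar m)}-\nu_\pm+r_\pm(\bar m)\Big]ds .$$

Let $\Omega_\eta$ be the event that $|\xi-\bar m|\le\eta$ and $|k-\bar k|\le\eta$ on $[0,D]$. For every $\eta>0$,

$$\liminf_{N\to\infty}L^{-1}\ln\mathbb P(\Omega_\eta)\ge-\mathcal A. \tag{10}$$

To prove this standard estimate, replace the upward and downward jumps by independent Poisson processes with intensities $L\nu_\pm$. Under the new law, $\Omega_{\eta'}$ has probability tending to one for each $\eta'\in(0,\eta]$. For small $\eta'$, the logarithm of the density of the old law on this event is

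$$\sum_{\rm jumps}\ln\frac{r_\pm(\xi(s-))}{\nu_\pm(s)}-L\int_0^D\sum_\pm\big(r_\pm(\xi)-\nu_\pm\big)\,ds .$$

Replacing $\xi$ by $\bar m$ changes this by $O(\eta'L)$. After the replacement it equals $-L(\mathcal A+o(1))$ in probability, by the law of large numbers. Letting $\eta'\to0$ gives (10).

We call $Z(s)=B+\bar k(s)-bs$ the *reserve* of a trajectory. Each flip adds to the reserve, and the passage of the time $s$ uses it up. We will show that a trajectory with nonnegative reserve can be completed in real time close to $T$ if the memory is short.

Where $G(m,u)>c(m)$, take the flows $\nu_\mp=e^{u\pm p}r_\mp$. Then $\nu_++\nu_-=a+bu$, and $\bar m$ decreases with speed $V=e^u\sqrt{G^2-c^2}$. The integrand of $\mathcal A$ equals $pV+u(a+bu-b)$. So per unit decrease of $m$ the reserve grows by

$$z(m,u)=\frac{b\,(u-d(m))}{V}=-\partial_up(m,u),$$

and the action grows by $p+uz$.

If also $a(m)\le b$ and $u<1$, then $\partial_u^2G=e^{-u}(a+bu-2b)<0$. Since arcosh is increasing and concave, it follows that $\partial_uz>0$ in this case.

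**Choice of the multipliers.** For $0<v\le d_0$, let $\ell(v)$ be the smallest $m\ge0$ with $d(m)\ge v$, and put

$$S(v)=-\int_{\ell(v)}^{m_0}z(m,v)\,dm .$$

The function $S$ is continuous and strictly decreasing, with $S(d_0)=0$. Also $S(0+)=\infty$, because $-z(m,0)=(b-a)/|r_+-r_-|$ is not integrable at $m_0$.

For $b>1$ and $0<v<\hat u:=\min\{\bar u,d_0\}$, put

$$R(v)=\int_{-m_0}^{\ell(v)}z(m,v)\,dm .$$

For $v\le d(0)$ we have $R<0$. On $(d(0),\hat u)$ we have $R'>0$ and $S'<0$, since the boundary term $z(\ell(v),v)$ vanishes.

The function $R$ is positive near $\hat u$. If $d_0<\bar u$, this follows from $z(m,d_0)>0$ for $|m|<m_0$. Otherwise $\hat u=\bar u$. The function $G(m,\bar u)^2-c(m)^2$ is smooth, even and zero at $m=0$. Thus $z(m,\bar u)\ge{\rm const}/|m|$ near $0$, with a positive constant, and $R(v)\to\infty$ by monotone convergence.

Hence $R$ has a unique zero $u_c\in(d(0),\hat u)$. Put $T_c=S(u_c)/(b-a_0)>0$. For $T\ge0$ define an admissible pair as follows:

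- **(A)** If $b>1$ and $T\le T_c$, take $u_1=u_c$ and $S(u_2)=B$.
- **(B)** If $b>1$ and $T>T_c$, take $u_1=u_2<u_c$ with $S(u_2)-R(u_2)=B$.
- **(C)** If $b\le1$, take $u_1=0$ and $S(u_2)=B$.

The equation in (B) has a unique solution, because $S-R=-\int_{-m_0}^{m_0}z\,dm$ decreases strictly from $\infty$ to $S(u_c)$ on $(0,u_c]$.

**Lemma 3.** *For this pair and every $\varepsilon>0$, there is a trajectory with $\bar m(D)<-m_0$, with $Z\ge0$ on $[0,D]$, and with $\mathcal A\le\Psi_T(u_1,u_2)+\varepsilon$.*

*Proof.* A *link* is a segment of small duration $\delta$ with $\nu_-=b+1$ and $\nu_+=b$. It lowers $\bar m$ by $\delta$, raises the reserve, and costs action $O(\delta)$.

In cases (A) and (B), (5) gives $G(m,u(m))>c(m)$ on $[-m_0,m_0]$. Follow the flows of the profile from $m_0$ to $-m_0$. The reserve decreases until $\ell(u_2)$, stays constant until $\ell(u_1)$, increases until $-\ell(u_1)$, and then decreases. Some of these intervals may be degenerate.

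At $\ell(u_2)$ the reserve equals $B-S(u_2)$. This is $0$ in case (A) and $-R(u_2)>0$ in case (B). At $-m_0$ it equals $B-S(u_2)+R(u_1)=0$. Hence $Z\ge0$ throughout. In both cases

$$\int_{-m_0}^{m_0}uz\,dm=-u_2S(u_2)+u_1R(u_1)=-u_2B,$$

so the action equals $\Psi_T(u_1,u_2)$. Append one link.

In case (C), follow the profile from $m_0$ to $\delta<\ell(u_2)$. The reserve decreases to zero at $\ell(u_2)$. After that point $z\ge0$ and $uz=0$. The action of this part is

$$\int_\delta^{m_0}p\,dm-u_2B=\Psi_T(0,u_2)+O(\delta).$$

Use a link to reach $m=0$. Pause there for a time $\theta^{-3/2}$ with $\nu_\pm=(1+\theta)/2$, where $\theta>0$. The pause costs action at most $\theta^{1/2}/2$. Since $b\le1$, it adds at least $\theta^{-1/2}$ to the reserve.

Next use a link to reach $-\delta$, follow $\nu_\pm=r_\pm$ to $-m_0+\delta$, and append two links. The segment with $\nu_\pm=r_\pm$ has zero action and a finite duration $D_\delta$, so it uses at most $bD_\delta$ of the reserve. Choose $\delta$ small and then $\theta$ small. ∎

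*Proof of the lower bound in Theorem 1.* Fix $0\le T_1<T$ and take the trajectory of Lemma 3 for $T_1$. Since $\|h_\kappa\|=1/b$, we have $\lambda_0=1-a_0/b$, and the condition $Z\ge0$ reads $\bar k(s)/b\ge s-\lambda_0T_1$.

Put $\gamma=(T-T_1)/2$. For small enough $\eta$, on $\Omega_\eta$ we have $\sigma\le D$ and

$$\frac{1-\eta}{b}\,k(s)\ge s-\lambda_0T_1-\frac{\lambda_0\gamma}2\qquad(s\le D).$$

Choose an integer $j>2D/(\lambda_0\gamma)$ and put $\omega=\gamma/j$. For all large $\kappa$ we have $\int_0^\omega h_\kappa\ge(1-\eta)/b$.

Suppose that $\Omega_\eta$ occurs and $s(T)\le D$. For $T-\gamma\le t\le T$, equation (3) gives

$$s(t)\ge\lambda_0t+\frac{1-\eta}b\,k(s(t-\omega))\ge s(t-\omega)+\frac{\lambda_0\gamma}2 .$$

Applying this $j$ times gives $s(T)>D$, a contradiction. Thus $\Omega_\eta\subset\{\tau\le T\}$. By (10), for all large $\kappa$,

$$\liminf_{N\to\infty}\frac1L\ln\mathbb P_{h_\kappa}(\tau\le T)\ge-\Psi_{T_1}(u_1,u_2)-\varepsilon\ge-2W_b(T_1)-\varepsilon .$$

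Let $\kappa\to\infty$, then $\varepsilon\to0$ and $T_1\uparrow T$. Together with the upper bound, this proves both statements of Theorem 1. ∎

The two bounds also give $2W_b(T)\le\Psi_{T_1}(u_1,u_2)\le2W_b(T_1)$ for all $T>T_1$. Letting $T\downarrow T_1$ shows that **the pair (A)–(C) attains the maximum in (7)**.

### 3.4 Avalanches and comparison with the Poisson game

On the segment where $u(m)=d(m)$ we have $\bar k'=b$. There the flips generate exactly the revision opportunities that they use up, so the system moves as a critical avalanche. This is why the exponent stays finite when almost no time is available.

**Theorem 2.** *Let $\beta J>1$ and $b>a_0$.*

1. *The function $W_b$ decreases strictly from the finite value $W_b(0)$ to $\Delta$, and is continuously differentiable on $(0,\infty)$.*
2. *If $b\le1$ and $m_b\ge0$ solves $a(m_b)=b$, then*
$$W_b(0)=\Delta+\frac12\int_{m_b}^{m_0}\Big[\operatorname{arcosh}\frac{b\,e^{a/b-1}}{c}-\operatorname{arcosh}\frac ac\Big]dm .$$
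*In particular, $W_b(0)=\Delta+O((b-a_0)^2)$ as $b\downarrow a_0$.*
3. *If $b>1$, then $W_b''$ jumps at $T_c$, where the avalanche segment disappears.*

*Proof.* The number $-\frac12(b-a_0)u_2(T)$ is a subgradient of $W_b$ at $T$. By (A)–(C), $u_2(T)$ is continuous and positive, and it tends to $0$ as $T\to\infty$. The subgradient is therefore the derivative. Moreover,

$$2\Delta=\Psi_T(0,0)\le2W_b(T)\le\Psi_0(u_1(T),u_2(T))\to2\Delta .$$

This proves part 1.

At $T=0$ the pair (C) is $(0,d_0)$, and $G(m,d(m))=be^{a/b-1}$. This gives the formula in part 2. The interval of integration has length $O(b-a_0)$. On it, both arguments of arcosh are $1+O((b-a_0)^2)$, so the integrand is $O(b-a_0)$.

For part 3, differentiate the equations in (A) and (B). The left and right values of $W_b''$ at $T_c$ are

$$-\frac{(b-a_0)^2}{2S'(u_c)}\qquad\text{and}\qquad-\frac{(b-a_0)^2}{2\,(S'(u_c)-R'(u_c))}.$$

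They differ because $R'(u_c)>0$. ∎

We now compare with the Poisson game $h=0$. Its intensity is the equilibrium intensity $1\ge\lambda_0$, so it is a more demanding benchmark than the Poisson game with the base intensity. Put

$$W_{\rm P}(T)=\frac12\max_{E\ge0}\Big[\int_{-m_0}^{m_0}\operatorname{arcosh}\frac{a+E}{c}\,dm-ET\Big].$$

The first statement below is classical (compare [6, 12]). The second proves the amplification observed in [3], for the hitting probability and for general kernels.

**Proposition 1.** *Let $T>0$. For $h=0$ we have $N^{-1}\ln\mathbb P_0(\tau\le T)\to-W_{\rm P}(T)$. For every fixed kernel satisfying (1) with $\int_0^Th>0$,*

$$\liminf_{N\to\infty}N^{-1}\ln\mathbb P_h(\tau\le T)>-W_{\rm P}(T).$$

*Proof.* The zero kernel satisfies (1) for every $b>a_0$. Apply Theorem 1, take $u_1=u_2=E/b$ in (7), and let $b\to\infty$. Since $G\to a+E$, this gives the upper bound for $h=0$.

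For $E>0$, use the flows $\nu_\mp=e^{\pm p}r_\mp$, where now $p$ is the larger root of $r_-e^p+r_+e^{-p}=a+E$. The trajectory reaches $-m_0$ at time

$$D(E)=\int_{-m_0}^{m_0}\frac{dm}{\sqrt{(a+E)^2-c^2}},$$

which decreases continuously from $\infty$ to $0$. Its action is $\int p\,dm-ED(E)$. By concavity, $E$ is the maximiser in $W_{\rm P}(D(E))$. Hence the action equals $2W_{\rm P}(D(E))$, and $W_{\rm P}$ is continuous and strictly decreasing.

Continue the trajectory slightly past $-m_0$, up to a time $D$. Taking $D<T$ close to $T$ in (10) gives the lower bound for $h=0$.

For the given kernel, take $D(E)$ slightly larger than $T$. On $\Omega_\eta$ we have $X(s)\ge Es-\eta$ for $s\le D$. If $s(T)\le D$, then Lemma 1 gives $y\ge-\eta/(b-a_0)$ on $[0,T]$. Equation (4) and the bound $s(t)\ge\lambda_0t$ then give

$$s(T)\ge T+E\lambda_0\int_0^Th(v)(T-v)\,dv-O(\eta).$$

This exceeds $D$ when $D-T$ and $\eta$ are small, a contradiction. Thus $\Omega_\eta\subset\{\tau\le T\}$. If the continuation past $-m_0$ is short enough, the action is below $2W_{\rm P}(T)$, and (10) finishes the proof. ∎

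The largest possible amplification over the Poisson game is therefore

$$\exp\big\{N\,[W_{\rm P}(T)-W_b(T)]+o(N)\big\}.$$

Since $\operatorname{arcosh}((a+E)/c)=\ln(1+E)+O(1)$, we have $W_{\rm P}(T)=m_0\ln(1/T)+O(1)$ as $T\to0$. Optimal spillover removes this divergence for every finite $b>a_0$. The kernel approaching the optimum is allowed to depend on $T$.

## 4 Transition between metastable equilibria at long times

Lemma 1 also controls the mean transition time.

**Theorem 3.** *Let $\beta J>1$ and $b>a_0$. For the game started in equilibrium with $\lambda_*=1$, uniformly over $\|h\|\le1/b$,*

$$\mathbb E_h\tau=\big(1+O(N^{-1/2})\big)\,\mathbb E\sigma,\qquad\mathbb E\sigma\sim\frac{2\pi\,e^{N\Delta}}{\sqrt{a_0(1-\beta Ja_0)(\beta J-1)}}.$$

*Proof.* The second relation is the classical Eyring–Kramers calculation [13], which we recall for the present rates. The reversible law of $\xi$ is

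$$\rho(m)\propto\binom N{N(1+m)/2}e^{N\beta Jm^2/2}\cosh\beta Jm .$$

On compact subsets of $(-1,1)$, Stirling's formula gives $\rho(m)\propto(1+o(1))\,e^{-NF(m)}/c(m)$, where $F'(m)=\operatorname{artanh}m-\beta Jm$. Here $F''(m_0)=1/a_0-\beta J>0$ and $F''(0)=1-\beta J$.

The mean time that this birth–death chain spends at $x$ before $\sigma$ is

$$g(x)=\rho(x)\sum_{-m_0<x'\le\min\{x,\lceil m_0\rceil\}}\frac1{L\,r_-(x')\rho(x')}.$$

Let $\Sigma$ be the sum at $x=\lceil m_0\rceil$, so that $g\le\Sigma\rho$. This sum is dominated by $x'$ near $0$, and $\rho$ has two equal Gaussian peaks at $\pm m_0$. Laplace's method gives $\mathbb E\sigma=\sum_xg(x)\sim\Sigma/2$ and the stated constant. It also gives $\sum_x\rho(x)|a(x)-a_0|=O(N^{-1/2})$.

Now write

$$X(s)=\mathcal M(s)+\int_0^s\big(a(\xi(s'))-a_0\big)\,ds', \tag{11}$$

where $\mathcal M$ is a martingale with $\langle\mathcal M\rangle_s\le s/L$. By Lemma 1 and Doob's inequality,

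$$(b-a_0)\,\mathbb E|\tau-\sigma|\le\mathbb E\sup_{s\le\sigma}|X(s)|\le2\sqrt{\mathbb E\sigma/L}+\Sigma\sum_x\rho(x)|a(x)-a_0|=O(N^{-1/2})\,\mathbb E\sigma .\qquad∎$$

The Poisson game with the base intensity has mean transition time $\mathbb E\sigma/\lambda_0$. For $\|h\|=1/b$, spillover therefore shortens the mean time by the asymptotic factor $b/(b-1+m_0^2)$. This is the factor proposed in Eq. (23) of [5], and it holds in both the calm and the excited mode.

The barrier $\int_0^{m_0}(r_+-r_-)/a\,dm$ found in [5] is smaller than $\Delta=\int_0^{m_0}\operatorname{artanh}[(r_+-r_-)/a]\,dm$. This discrepancy is a known effect of the Fokker–Planck approximation [14].

Finally, the assumption $b>a_0$ cannot be dropped. Below this threshold the transition takes only linear time.

**Proposition 2.** *Let $\beta J>1$, $0<b<a_0$, $m(0)=\lceil m_0\rceil$ and $\lambda(t)=\lambda_0+L^{-1}\sum_{0<t_j<t}e^{-b(t-t_j)}$. Then $\tau/N\to\Delta/(a_0-b)$ in probability.*

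*Proof.* Put $\alpha=a_0-b$. Integrating $d\lambda=dk-b(\lambda-\lambda_0)\,dt$ gives

$$\dot s=\lambda_0(1+bt)+\alpha s+X(s). \tag{12}$$

Fix $\eta>0$ with $3\eta<\min\{\alpha,\lambda_0\}$. Doob's inequality on dyadic intervals shows that $|\mathcal M(s)|\le\eta(1+s)$ for all $s$, with probability $1-O(1/N)$.

The set $U=\{m:|a(m)-a_0|>\eta\}$ has exponentially small $\rho$-measure. Apply the maximal ergodic inequality to the stationary chain and condition on its starting point. This gives

$$\mathbb P\Big(\sup_{s>0}\frac1s\int_0^s\mathbf 1_U(\xi)>\eta\Big)\le\frac{\rho(U)}{\eta\,\rho(\lceil m_0\rceil)}\to0,$$

since $\rho(\lceil m_0\rceil)$ is of order $N^{-1/2}$. By (11), with probability tending to one, $|X(s)|\le3\eta(1+s)$ for all $s$. On this event (12) yields

$$C^{-1}e^{(\alpha-3\eta)t}\le1+s(t)\le Ce^{(\alpha+3\eta)t},$$

with $C$ independent of $N$.

It remains to check that $N^{-1}\ln\sigma\to\Delta$ in probability. The upper bound follows from Markov's inequality and the formula for $\mathbb E\sigma$. For the lower bound, the stationary chain leaves $\{m>0\}$ at mean rate $e^{-N\Delta+o(N)}$, and conditioning on the starting point costs a factor $O(N^{1/2})$. Now use $s(\tau)=\sigma$ and let $\eta\to0$. ∎

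## 5 Conclusion

We studied the low-temperature self-excited Ising game on a complete graph, started in equilibrium, with kernel mass at most $1/b$ and $b>1-m_0^2$. The best possible exponent for a transition within time $T$ is $W_b(T)$, and the exponential kernels of [3] approach it as their memory shrinks. This exponent lies strictly between the static barrier and the Poisson exponent. It stays bounded at short times, where the optimal trajectory contains a critical avalanche. The mean transition time, by contrast, depends asymptotically on the kernel only through the equilibrium intensity. For an individual kernel we have bounded the finite-time exponent from both sides, but have not computed it.
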